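\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\Unif}{Unif}

\title{Exponential Quantum Speedups for\\ Repeatedly Nested Expectation Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
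\maketitle

\begin{abstract}
At a fixed horizon, the best general quantum speedup for repeatedly nested expectations (RNEs) is quadratic. We show that the speedup can be exponential when the horizon $D$ grows. For every fixed $\varepsilon>0$ we construct explicit scalar Lipschitz link functions for which a quantum algorithm estimates the RNE to error $\varepsilon$ in time polynomial in $D$, for \emph{every} Boolean terminal function. Classical algorithms need $2^{\Omega(D^{1/5})}$ evaluations of the terminal function even for error $1/4$. The core of the proof is a recursion of depth $T$ that takes $T+1$ quantum queries and exactly $2^T$ classical ones. Recursive Fourier sampling gives only a quasi-polynomial gap, because each recursive call must be repeated to uncompute its output. We avoid the second call by erasing with one query to the forward dynamics.
\end{abstract}

\section{Introduction}
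Sequential decision problems are usually solved by a backward recursion of conditional expectations. For a concrete case, take a system with arbitrary drift $h$ and multiplicative noise,
\begin{equation}\label{eq:dyn}
x_t=h(\xi_{<t},x_{t-1})+\xi_t\,x_{t-1},\qquad t=1,\dots,T,
\end{equation}
and choose the initial state so as to hit a scenario-dependent target $\ell$ as often as possible:
\[
V\coloneqq\max_b\ \PP\big(x_T=\ell(\xi_{\le T})\mid x_0=b\big).
\]
If $A_u(b)$ is the success probability from state $b$ after the noise history $u$, then $V=\max_bA_\emptyset(b)$ and
\begin{equation}\label{eq:dp}
A_u(b)=\one\{b=\ell(u)\}\quad(|u|=T),\qquad
A_u(b)=\E_\xi\big[A_{u\xi}\big(h(u,b)+\xi b\big)\big]\quad(|u|<T).
\end{equation}

Recursions that alternate conditional expectations with nonlinear maps, called \emph{links}, are known as \emph{repeatedly nested expectations} (RNEs) \cite{nmc,rne}. For a scalar RNE with a fixed number of nestings, classical multilevel Monte Carlo reaches error $\varepsilon$ at cost $\tilde O(\varepsilon^{-2})$ \cite{mcco}. Sun, Wang and Blanchet \cite{swb} reach it at the optimal quantum cost $\tilde O(\varepsilon^{-1})$. Both bounds grow at least exponentially with the horizon. This leaves open how large the quantum advantage can be when the horizon is part of the input. The question matters because quadratic speedups may not survive the overhead of error correction \cite{babbush}.

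Two obstacles stand in the way of an exponential advantage. First, a scalar RNE has a \emph{bottleneck} at every node of its scenario tree. With bounded Lipschitz constants, an exponentially large subtree affects the answer only through $O(D)$ bits. Such a recursion cannot check the long-range correlations behind Simon's problem or Forrelation \cite{simon,forr}. Second, quantum recursion normally requires \emph{uncomputation}. The children of a node can interfere only after everything computed inside them has been erased. Erasing it by running the subroutine backwards doubles the cost at each level, so only logarithmically many levels are affordable.

We overcome both obstacles, in the scalar Lipschitz model of \cite{swb} and with no promise on the input. Our tool is the system \eqref{eq:dyn} over a large finite field. There, the states of the children of a node lie on a line, and the slope of this line is the state of the node. A classical algorithm needs two children to find the line. A quantum algorithm needs one, in superposition, but is left holding the intercept as garbage. The intercept, however, is the drift evaluated at the slope, so a single query to $h$ erases it. That query is useless classically, because one must already know the slope to ask it. The costs therefore obey
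\[
Q(T)=Q(T-1)+1\qquad\text{and}\qquad R(T)=2R(T-1).
\]
The remaining work is to make this robust to arbitrary inputs and to pass it through the bottleneck.

\subsection{Related Works}
Quantum mean estimation \cite{montanaro,ko} gives near-quadratic speedups for one nesting \cite{bhsw} and for any constant number of nestings \cite{swb}.

The closest earlier separations are recursive. Recursive Fourier sampling \cite{bv} and its generalization by Hallgren and Harrow \cite{hh} separate polynomial quantum cost from classical cost $N^{\Omega(\log N)}$. Boolean trees with few faults give $N^{\Omega(\log\log N)}$ \cite{zkh}; see also \cite{jk}. Aaronson \cite{aaronson} proved that the exponential dependence on depth caused by uncomputation is unavoidable for recursive Fourier sampling. Hallgren and Harrow also attach to each node an oracle that is useful only at the node's secret. In their problem it releases the bit needed by the parent, and the secret is then uncomputed recursively. All of these are promise problems, and we know of no earlier recursion of this kind with more than a quasi-polynomial gap.

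Several of our ingredients are known. Learning a linear structure from one quantum query is due to de Beaudrap, Cleve and Watrous \cite{bcw}; see also \cite{cdhs}. Erasing one register by computing it from another is central to \cite{regev,yz}. Our hard instances are iterated Shamir sharings \cite{shamir}, generated as in the tree of \cite{ggm}. Our decoder combines Forney's confidence weights \cite{forney} with the Boyer--Moore vote \cite{bm}. What is new is the recursion whose garbage can be erased locally, and its use to obtain a promise-free exponential separation for RNEs.

\subsection{Setup}
\begin{definition}\label{def:rne}
An \emph{RNE of horizon $D$} consists of independent fair coins $y_0,\dots,y_D\in\{0,1\}$, a \emph{terminal function} $g_D:\{0,1\}^{D+1}\to\{0,1\}$, and \emph{links} $g_d:\{0,1\}^{d+1}\times\mathbb R\to[0,2]$ for $0\le d<D$, each $4$-Lipschitz in its last argument. Its \emph{value} is $\gamma_0$, where
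\[
\gamma_D(y_{<D})=\E_{y_D}\big[g_D(y_{\le D})\big],\qquad
\gamma_d(y_{<d})=\E_{y_d}\big[g_d\big(y_{\le d},\gamma_{d+1}(y_{\le d})\big)\big].
\]
\end{definition}
This is a special case of the setting of \cite{rne,swb}. We quote the following for comparison only.

\begin{theorem}[Theorem 1.6 in \cite{swb}]
For constant $D$, a quantum algorithm estimates $\gamma_0$ with root-mean-squared error (RMSE) $\varepsilon$ at cost $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$.
\end{theorem}

We also fix the form of \eqref{eq:dyn}. Throughout, $T\ge2$, $n=2T$, and $\F$ is the field with $q=2^n=4^T$ elements. The noise variables $\xi_t$ are independent and uniform in $\F$. An \emph{instance} is an arbitrary pair of functions
\[
h:\F^{<T}\times\F\to\F,\qquad \ell:\F^T\to\F .
\]
Lines with different slopes meet exactly once. Hence
\begin{equation}\label{eq:meet}
\text{two different states driven by the same noise merge in one step with probability }1/q.
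\end{equation}
An instance is \emph{consistent} if $A_\emptyset(b)=1$ for some $b$. This $b$ is unique by \eqref{eq:meet}, and we call it the \emph{secret}.

\subsection{Main Results and Organization}
We begin with the recursion itself. Its classical analysis is in Section~\ref{sec:classical} and its quantum analysis is in Section~\ref{sec:quantum}.

\begin{theorem}\label{thm:secret}
A quantum circuit of size $\poly(T)$, with one query to $\ell$ and $T$ queries to $h$, finds the secret of any consistent instance with probability at least $1-3T2^{-T}$. Classically, $2^T$ queries are sufficient, and they are necessary for success probability $2/3$.
\end{theorem}

The same circuit handles inconsistent instances, so the optimization problem needs no promise.

\begin{theorem}\label{thm:value}
For every instance and every $\varepsilon\in(0,1)$, a quantum algorithm estimates $V$ to within $\varepsilon$ with probability $2/3$ in time $\poly(T/\varepsilon)$. For $\varepsilon=1/3$, any classical algorithm with this guarantee needs $2^T$ queries.
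\end{theorem}

The recursion \eqref{eq:dp} passes functions on $\F$ up the tree. Section~\ref{sec:scalar} replaces them with scalars and proves our main result.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon\in(0,1)$ and all large $D$ there are links $g_0,\dots,g_{D-1}$ as in Definition~\ref{def:rne}, uniformly computable in polynomial time, such that $\gamma_0\in[0,1]$ and the following hold.
\begin{enumerate}
\item Quantum: one algorithm estimates $\gamma_0$ with RMSE at most $\varepsilon$ for every terminal function $g_D$, using $D^{O(1/\varepsilon)}$ gates and evaluations of $g_D$.
\item Classical: any algorithm with RMSE at most $1/4$ for every terminal function makes $2^{\Omega(D^{1/5})}$ expected evaluations of $g_D$ on some terminal function.
\end{enumerate}
\end{theorem}

We comment on the scope of these statements.
\begin{itemize}
\item The words ``every terminal function'' carry much of the content. A recursion that passes up the smallest value of a function, with its multiplicity, decides Simon's problem. Off Simon's promise, that recursion is as hard as unstructured search.
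\item The polynomial relation between classical and quantum query complexity for total functions \cite{beals} does not apply, because $\gamma_0$ is only approximated.
\item The links depend on $\varepsilon$, and so does the exponent of the quantum running time. If the links may query $h$, the cost becomes polynomial in $1/\varepsilon$ as well (Proposition~\ref{prop:oracle}). We do not know whether this is possible with explicit links.
\item The links are built for the purpose. We claim no exponential speedup for optimal stopping or any other particular financial model.
\end{itemize}

\subsection{Quantum Oracle Model and Complexity}
A quantum query to a function $f$ is the unitary $\ket{x,z}\mapsto\ket{x,z\oplus f(x)}$. It is available whenever one has the code of $f$, as assumed in \cite{ko,swb}. The uniform noise is prepared with Hadamard gates, and no quantum RAM is used.

Classical algorithms may evaluate $f$ at any adaptively chosen points, which includes conditional simulation. They are charged only for these evaluations. In Theorem~\ref{thm:main}, for example, the links are known and free. The lower bounds are unconditional but black-box: the algorithm does not inspect the code.

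\subsection{Notations}
Strings $u\in\F^{\le T}$ are the \emph{nodes} of a tree with root $\emptyset$ and leaves $\F^T$. The children of $u$ are the strings $u\xi$. We write $c_b(u)$ for the state of \eqref{eq:dyn} at $u$ when $x_0=b$. A \emph{codeword} is a map $c:\F^{\le T}\to\F$ with
\[
c(u\xi)=c(u0)+\xi\,c(u)\qquad\text{for all }u\in\F^{<T},\ \xi\in\F .
\]
Codewords form an $\F$-vector space $\mathcal C$, which contains every $c_b$. A \emph{line} is an affine map $\F\to\F$. Finally, $z_+=\max\{z,0\}$, and $\E_{\xi\in P}$ is the uniform average over $P$.

\section{Classical Algorithms}\label{sec:classical}
\subsection{Recursive Interpolation}
Every codeword satisfies $c(u)=c(u1)-c(u0)$. The secret of a consistent instance is therefore determined by the $2^T$ values of $\ell$ on $\{0,1\}^T$. The next lemma says that leaves determine no labels beyond those given by such interpolation and their descendants.

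Given a set $Q$ of leaves, call a leaf \emph{exposed} if it lies in $Q$, and an internal node \emph{exposed} if at least two of its children are exposed. Call a node \emph{known} if it or one of its ancestors is exposed.

\begin{lemma}\label{lem:expose}
If $|Q|<2^T$, then the root is not known. Moreover, for every node $u$ that is not known, some codeword vanishes on all known nodes and is nonzero at $u$.
\end{lemma}
\begin{proof}
By induction, an exposed node of height $j$ has at least $2^j$ leaves of $Q$ below it. This gives the first claim.

For the second, we build $c$ from the top down, keeping it nonzero only at nodes that are not known. Set $c(\emptyset)=1$. If $c(v)=0$, give all children of $v$ the label $0$. If $c(v)\ne0$, then $v$ has at most one exposed child. Let $v\xi_v$ be that child if it exists, and otherwise any child off the path from the root to $u$. Put $c(v\xi)=(\xi-\xi_v)c(v)$. A child with a nonzero label is not exposed and has no exposed ancestor, so it is not known. No node on the path to $u$ is exposed, so none is chosen as $v\xi_v$. Hence $c(u)\ne0$.
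\end{proof}

\subsection{The Drift Does Not Help}
Draw $c$ uniformly from $\mathcal C$ and, independently, a uniformly random function $r:\F^{<T}\times\F\to\F$. Let $\ell$ be the restriction of $c$ to the leaves, and put
\[
h^+(u,x)=\begin{cases}c(u0)&\text{if }x=c(u),\\ r(u,x)&\text{otherwise.}\end{cases}
\]
Let $h^-$ equal $h^+$, except that $1$ is added to its value at $(\emptyset,c(\emptyset))$.

\begin{proposition}\label{prop:lower}
These random instances have the following properties.
\begin{enumerate}
\item Values: $(h^+,\ell)$ is consistent with secret $c(\emptyset)$, and $(h^-,\ell)$ has $V\le T/q$.
\item Search: a classical algorithm making fewer than $2^T$ queries to $(h^+,\ell)$ outputs $c(\emptyset)$ with probability at most $2^{-T}$.
\item Decision: the acceptance probabilities of such an algorithm on $(h^+,\ell)$ and on $(h^-,\ell)$ differ by at most $2^{-T}$.
\end{enumerate}
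\end{proposition}
\begin{proof}
Under $h^+$, the trajectory from $c(\emptyset)$ follows $c$. Under $h^-$, for every $b$, the line $\xi\mapsto h^-(\emptyset,b)+\xi b$ differs from $\xi\mapsto c(\xi)$ in slope or intercept. Thus $x_1=c(\xi_1)$ with probability at most $1/q$. Applying \eqref{eq:meet} at the other $T-1$ steps proves (1).

For (2) and (3), fix $r$ and the algorithm's coins. At any time let $Q$ be the set of leaves queried so far. Consider a third oracle that answers queries to $\ell$ truthfully. It answers a drift query $(u,x)$ with $h^+(u,x)$ if $u$ is currently known, and with $r(u,x)$ otherwise. Call a drift query a \emph{hit} if $u$ is not known and $x=c(u)$. The root is never known, so all three oracles give the same answers before the first hit.

Run the algorithm with the third oracle, and let $K$ be the set of known nodes after some number of queries. The known set only grows, and children of known nodes are known. Hence any codeword that agrees with $c$ on $K$ produces the same transcript. Given the transcript and $c|_K$, the codeword $c$ is therefore uniform on a coset of $\{c'\in\mathcal C:c'|_K=0\}$. By Lemma~\ref{lem:expose}, $c(u)$ is uniform in $\F$ for every $u\notin K$.

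So each query is a hit with probability at most $1/q$, and the final output equals $c(\emptyset)$ with probability at most $1/q$. A union bound gives $2^T/q=2^{-T}$ in both (2) and (3).
\end{proof}

Since $T/q\le1/8$ and $2^{-T}\le1/4$, this proves the classical halves of Theorems~\ref{thm:secret} and~\ref{thm:value}.

\section{Quantum Algorithms}\label{sec:quantum}
\subsection{Learning a Line Coherently}
Our subroutine is a unitary form of the Fourier method of \cite{bcw}. For $a,b\in\F$, let
\[
\ket{\Lambda_{a,b}}\coloneqq q^{-1/2}\sum_{\xi\in\F}\ket{\xi,\,a+\xi b}.
\]

\begin{lemma}\label{lem:line}
There is a circuit $U$ of size $\poly(n)$ with $\|U\ket{\Lambda_{a,b}}-\ket{a,b}\|\le\sqrt{2/q}$ for all $a,b\in\F$.
\end{lemma}
The proof is a short computation, given in Appendix~\ref{app:aux}.

\subsection{The Direct Quantization}
Suppose that we can prepare $\ket{c(u\xi)}$, controlled on $\xi$ and with no garbage. One call in superposition gives $\ket{\Lambda_{c(u0),c(u)}}$, and $U$ turns this into approximately $\ket{c(u0),c(u)}$. But the intercept $c(u0)$ varies from node to node, and it destroys the interference needed one level higher. Removing it with a second recursive call costs $2^T$ in total. This loss is inherent if only the leaves are used.

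\begin{proposition}\label{prop:direct}
Let $\ell$ be the restriction to the leaves of a uniformly random codeword $c$. The output of a quantum algorithm that makes fewer than $2^{T-1}$ queries to $\ell$, and none to $h$, is independent of $c(\emptyset)$.
\end{proposition}
\begin{proof}
After $k$ queries, each amplitude is a linear combination of functions of at most $k$ values of $\ell$. So each output probability is a linear combination of functions of at most $2k$ values \cite{beals}. By Lemma~\ref{lem:expose}, any $2k<2^T$ values of $\ell$ are jointly independent of $c(\emptyset)$.
\end{proof}

\subsection{Erasure by the Forward Dynamics}
In a consistent instance the intercept equals $h(u,c(u))$, and both arguments are already in our registers. Algorithm~\ref{alg:main} uses this in place of the second recursive call.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Recursion without Uncomputation}\label{alg:main}
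\KwIn{Oracles for $h$ and $\ell$}
\KwOut{A candidate initial state in $\F$}
Prepare $\ket\psi=q^{-T/2}\sum_{u\in\F^T}\ket{u}\ket{\ell(u)}$ in registers $\Xi_1,\dots,\Xi_T,X$\;
\For{$t=T,T-1,\dots,1$}{
Apply $U$ to $(\Xi_t,X)$\;
Add $h(\Xi_{<t},X)$ to $\Xi_t$\;
}
\Return the result of measuring $X$\;
\end{algorithm}

\begin{proposition}\label{prop:quantum}
For every instance and every $b\in\F$, Algorithm~\ref{alg:main} returns $b$ with probability at least
\[
\big(A_\emptyset(b)-T\sqrt{2/q}\big)_+^2 .
\]
\end{proposition}
\begin{proof}
Fix $b$, and for $0\le t\le T$ define the unit vector
\[
\ket{\Phi_t}\coloneqq q^{-t/2}\sum_{u\in\F^t}\ket u\,\ket0^{\otimes(T-t)}\,\ket{c_b(u)}.
\]
Let $W_t$ be the unitary applied in iteration $t$. In the branch of $\ket{\Phi_t}$ where $\Xi_{<t}=u$, the registers $(\Xi_t,X)$ hold $\ket{\Lambda_{a,c_b(u)}}$ with $a=h(u,c_b(u))$. Lemma~\ref{lem:line} takes this to within $\sqrt{2/q}$ of $\ket{a,c_b(u)}$. The query maps the latter to $\ket{0,c_b(u)}$. Different branches remain orthogonal, so
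\[
\|W_t\ket{\Phi_t}-\ket{\Phi_{t-1}}\|\le\sqrt{2/q}.
\]
For $W=W_1\cdots W_T$, the triangle inequality gives $\|W\ket{\Phi_T}-\ket{\Phi_0}\|\le T\sqrt{2/q}$.

So far $\ell$ has played no role. It enters only through
\[
\langle\Phi_T|\psi\rangle=q^{-T}\,\#\{u\in\F^T:c_b(u)=\ell(u)\}=A_\emptyset(b).
\]
Since $W$ is unitary, $|\langle\Phi_0|W|\psi\rangle|\ge A_\emptyset(b)-T\sqrt{2/q}$. The claim follows because $\ket{\Phi_0}=\ket0^{\otimes T}\ket b$.
\end{proof}

\begin{proof}[Proof of the quantum halves of Theorems~\ref{thm:secret} and~\ref{thm:value}]
If $A_\emptyset(b)=1$, then $b$ is returned with probability at least $1-2T\sqrt{2/q}\ge1-3T2^{-T}$. This proves Theorem~\ref{thm:secret}.

For Theorem~\ref{thm:value}, first form a list of candidates. If $T\sqrt{2/q}\le\varepsilon/2$, run Algorithm~\ref{alg:main} independently $\lceil12/\varepsilon^2\rceil$ times. Otherwise $q<8T^2/\varepsilon^2$, and we list all of $\F$. When $V\ge\varepsilon$, the list contains a maximizer with probability at least $1-e^{-3}$.

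Next estimate $A_\emptyset(b)$ for each candidate by simulating \eqref{eq:dyn}. By Hoeffding's inequality, $\poly(T/\varepsilon)$ trajectories make all estimates $\varepsilon$-accurate with probability $0.9$. Return the largest estimate. On these events it lies in $[0,V+\varepsilon]$, and it is at least $V-\varepsilon$ when $V\ge\varepsilon$.
\end{proof}

\section{Scalar Nested Expectations}\label{sec:scalar}
\subsection{Binary Recursions}
A \emph{binary recursion} of depth $B$ and width $s$ takes an input $f:\{0,1\}^B\to\{0,1\}$. It assigns an $s$-bit summary to each $v\in\{0,1\}^{\le B}$ by
\[
\sigma_v=f(v)\quad(|v|=B),\qquad \sigma_v=G(v,\sigma_{v0},\sigma_{v1})\quad(|v|<B),
\]
and outputs a number $F(\sigma_\emptyset)\in[0,1]$.

\begin{lemma}\label{lem:compile}
For every binary recursion and every $D\ge(B+1)(2s+1)$, there are links as in Definition~\ref{def:rne} with the following properties.
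\begin{enumerate}
\item For every $g_D$, the value $\gamma_0$ is the output of the recursion on an input $f$, each value of which is the AND of two specified values of $g_D$.
\item Every $f$ arises in this way from a $g_D$ each of whose values is one specified value of $f$.
\item A link is evaluated with at most two evaluations each of $G$ and $F$, and polynomial-time arithmetic.
\end{enumerate}
\end{lemma}
The proof, in Appendix~\ref{app:aux}, stores the summaries in the digits of a real number. Our task is thus to design recursions of polynomial width.

Identify $\F$ with $\{0,1\}^n$, so that the tree $\F^{\le T}$ becomes a binary tree of depth $Tn$. Let $P_i(x)\subseteq\F$ be the set of elements sharing their first $i$ bits with $x$. The binary vertices between a node $u$ and its children are the pairs $(u,P_i(x))$. Given a power of two $m\in[2,q]$, put $k=n-\log_2m$. We call $(u,P_i(x))$ a \emph{cell} if $i\le k$, and a \emph{block} if $i=k$. Binary vertices inside a block just concatenate their children's summaries, so a block sees the summaries of all its $m$ nodes $u\xi$.

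\subsection{Links That Query the Drift}
\begin{proposition}\label{prop:oracle}
For every $\varepsilon\in(0,1)$ there is an RNE of horizon $\poly(T/\varepsilon)$ with $|\gamma_0-V|\le\varepsilon$ on all instances. Its terminal function encodes $\ell$, and its links are computable in time $\poly(T/\varepsilon)$ with queries to $h$.
\end{proposition}
\begin{proof}
Let $\delta$ be the largest power of $1/2$ with $Tn\delta\le\varepsilon$. Let $m$ be the least power of two above $2T/\delta^2$, or $q$ if that is smaller. The bits of $\ell(u)$ are read from $\lceil\log_2n\rceil$ extra levels below each leaf.

Evaluate \eqref{eq:dp} by averaging first over each block and then over the two halves of each larger cell. After each average, round all values down to multiples of $\delta$. There are at most $Tn$ roundings along a path, so the maximum at the root lies in $[V-\varepsilon,V]$. By Lemma~\ref{lem:compile}, it remains to show that the rounded functions can be stored and computed efficiently. This is clear if $m=q$, so assume $T/m<\delta^2/2$.

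Fix a cell $(u,P)$. A state $b$ in the support of its rounded function hits the target on at least a $\delta$ fraction of the leaves below the cell. Two different states both hit it on at most a fraction $1/|P|+(T-1)/q\le T/m$, by \eqref{eq:meet}. If there were $2/\delta$ such states, they would cover a fraction greater than $2-(2/\delta^2)(\delta^2/2)=1$. So each support has fewer than $2/\delta$ elements, and we store it as a list.

At a larger cell we merge two lists. At a block, $1/m<\delta$, so a state $b$ in the support receives nonzero contributions from at least two children. It is therefore the slope of a line through two listed points. We enumerate these slopes and query $h$ at each.
\end{proof}

\subsection{Explicit Links}
For Theorem~\ref{thm:main}, the drift must be part of the input. This is a real difficulty: $h(u,\cdot)$ is an exponentially long table, and a recursion cannot send an address down the tree to look up an entry.

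We store $h(u,x)$ under the child $ux$. Every block below $u$ can work out the line for itself. So the block containing the slope can recognize that it holds the relevant entry, and can check it. This fails if that one block, or a cell above it, is corrupted. We therefore measure corruption under a distribution that gives those cells extra weight.

Let $T\ge256$ be a power of two and let $m=8T$. The input $f$ assigns to each leaf $u\in\F^T$ a record $(f_0(u),\dots,f_T(u))\in\F^{T+1}$, whose bits are indexed by $\log_2(4T^2)$ extra levels. It defines the instance
\begin{equation}\label{eq:layout}
\ell(u)=f_0(u),\qquad h(u,x)=f_{|u|+1}(u,x,0,\dots,0).
\end{equation}
Every instance arises from an $f$ each of whose values is either $0$ or one bit of a value of $h$ or $\ell$.

Put $\lambda_1=\dots=\lambda_k=\lambda\coloneqq1/(4T^2)$ and $\lambda_0=1-k\lambda$, and define
\[
\nu_x\coloneqq\sum_{i=0}^k\lambda_i\Unif(P_i(x)).
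\]
Let $\mu_b$ be the law of the path that moves from each node $u$ to $u\xi$ with $\xi\sim\nu_{c_b(u)}$. Define
\[
e(b)\coloneqq\mu_b\{u\in\F^T:c_b(u)\ne\ell(u)\},\qquad e^*\coloneqq\min_be(b).
\]
Since $P_0(x)=\F$ and $\lambda_0^T\ge(1-\frac1{2T})^T\ge\frac12$, we have
\begin{equation}\label{eq:dom}
1-A_\emptyset(b)\le2e(b).
\end{equation}

\begin{proposition}\label{prop:decoder}
There is a binary recursion of depth $O(T^2)$ and width $O(T^3)$, with $G$ computable in polynomial time, whose root summary contains a number $\hat e$ such that $e^*\le\hat e\le T^5e^*$ on every input.
\end{proposition}
\begin{proof}[Proof Sketch]
Each cell keeps one line and a confidence weight. Its line is correct whenever at most a quarter of the leaves below it are corrupted. The result of the table check is forwarded as long as successive cells agree on the line. We take $\hat e$ to be the probability that a random path meets a disagreement or a failed check. A path that meets neither follows the true dynamics, so $\hat e\ge e^*$. Conversely, a path relies on only $O(T^2)$ cells, and each is heavily corrupted with probability $O(T^2e^*)$. The full proof is in Appendix~\ref{app:decoder}.
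\end{proof}

A polynomial factor is a small additive error on a logarithmic scale, which is all that we need.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\lceil2/\varepsilon\rceil$, $\tau=T^{-6J}$, and
\[
\phi(e)\coloneqq\frac1J\,\#\{1\le j\le J:e\le T^{-6j}\}.
\]
Then $\phi(e)=\phi(\max\{e,\tau\})$. Also, $\phi$ changes by at most $1/J$ when its argument changes by a factor of at most $T^6$. Apply Lemma~\ref{lem:compile} to the recursion of Proposition~\ref{prop:decoder} with output $\phi(\hat e)$. Taking the largest admissible $T$ gives $T=\Theta(D^{1/5})$ and $\gamma_0=\phi(\hat e)$.

\emph{Quantum upper bound.} By \eqref{eq:layout}, a query to $h$ or $\ell$ costs $O(T)$ evaluations of $g_D$. Run Algorithm~\ref{alg:main} once to get a candidate $b$. Draw $400/\tau$ paths from $\mu_b$ by forward simulation, and let $\tilde e$ be the fraction that miss the target. Output $\phi(\tilde e)$.

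By Chebyshev's inequality, $|\tilde e-e(b)|\le\frac12\max\{e(b),\tau\}$ with probability at least $0.99$. In that event $\max\{\tilde e,\tau\}$ and $\max\{e(b),\tau\}$ are within a factor of $2$. There are two cases.
\begin{itemize}
\item If $e^*>T^{-5}$, then both $\hat e$ and $\max\{\tilde e,\tau\}$ exceed $T^{-6}$, whatever the candidate is. The output and $\gamma_0$ are both $0$.
\item If $e^*\le T^{-5}$, then a minimizer $b^*$ has $A_\emptyset(b^*)\ge1-2T^{-5}$ by \eqref{eq:dom}. Proposition~\ref{prop:quantum} gives $b=b^*$ with probability at least $0.99$. Then $\max\{\tilde e,\tau\}$ and $\max\{\hat e,\tau\}$ are within a factor of $2T^5\le T^6$, so the error is at most $1/J$.
\end{itemize}
The error is thus at most $\varepsilon/2$ with probability $0.98$. The median of $O(\log(2/\varepsilon))$ runs fails with probability at most $\varepsilon^2/2$. As all values lie in $[0,1]$, its RMSE is at most $\varepsilon$. The total cost is $T^{O(J)}=D^{O(1/\varepsilon)}$.

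\emph{Classical lower bound.} Encode the instances of Proposition~\ref{prop:lower} as terminal functions, so that an evaluation of $g_D$ can be answered with one query to $h$ or $\ell$. On $(h^+,\ell)$ we have $e^*=0$, so $\gamma_0=1$. On $(h^-,\ell)$, \eqref{eq:dom} gives $e^*\ge1/4$, so $\gamma_0=0$.

Suppose that an algorithm has RMSE at most $1/4$ and makes at most $2^T/8$ expected evaluations on every input. Round its answer at $1/2$, and abort it before its $2^T$-th evaluation. By Markov's inequality it errs with probability at most $1/4+1/8$. Its acceptance probabilities on the two distributions then differ by at least $1/4$, contradicting Proposition~\ref{prop:lower}.
\end{proof}

\section*{Impact Statement}
This work is theoretical. It shows that nesting by itself does not confine quantum Monte Carlo to polynomial gains. The instances are algebraic, and they should not be read as evidence of an exponential advantage for models now used in practice.

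\appendix
\section{Proof of Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:line}]
An irreducible polynomial of degree $n$ over $\F_2$ can be found in deterministic polynomial time \cite{shoup}, so arithmetic in $\F$ is efficient. Let $\chi(x)=(-1)^{\operatorname{Tr}x}$ and $\mathsf H\ket x=q^{-1/2}\sum_z\chi(xz)\ket z$. This unitary is an involution. It consists of $n$ Hadamard gates followed by an invertible $\F_2$-linear map. Orthogonality of characters gives
\[
(\mathsf H\otimes\mathsf H)\ket{\Lambda_{a,b}}
=q^{-3/2}\sum_{\xi,w,z}\chi\big(w\xi+z(a+\xi b)\big)\ket{w,z}
=q^{-1/2}\sum_z\chi(za)\ket{zb,z}.
\]
Apply the permutation of $\F^2$ that sends $(w,z)$ to $(z,w/z)$ for $z\ne0$, and $(w,0)$ to $(0,w)$. It and its inverse are computable in polynomial time, so it has a reversible circuit of polynomial size with clean ancillas. The resulting state is
\[
(\mathsf H\ket a)\ket b+q^{-1/2}\ket0\big(\ket0-\ket b\big).
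\]
The second term has norm at most $\sqrt{2/q}$. Applying $\mathsf H$ to the first register completes $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Let $S=2^s$, regard summaries as integers in $[0,S)$, and write $[z]$ for $z$ clipped to $[0,1]$. For $v\ne\emptyset$, let $\beta(v)$ be the last bit of $v$.

For $|v|<B$, define $\Psi_v$ at the grid points $(i+Sj)/S^2$, $0\le i,j<S$. Its value there is $S^{\beta(v)-2}G(v,i,j)$ if $v\ne\emptyset$, and $F(G(\emptyset,i,j))$ if $v=\emptyset$. Interpolate linearly between grid points and extend by constants. For $|v|=B$, put $\Psi_v(z)=S^{\beta(v)-2}[2z-1]$. Each $\Psi_v$ takes values in $[0,1]$ and is $S^2$-Lipschitz.

The first $D-(B+1)(2s+1)$ stages are \emph{idle}. The others form groups $0,\dots,B$, each made of $2s$ \emph{doubling} stages followed by one \emph{decoding} stage. The coins of the decoding stages of groups $1,\dots,B$ are \emph{active}. Define
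\[
g_d(y_{\le d},z)=\begin{cases}
2(1-y_d)[z]&\text{at an idle stage},\\
2(1-y_d)[2z]&\text{at a doubling stage},\\
2(1-y_d)S^{-2}\Psi_\emptyset(z)&\text{at the decoding stage of group }0,\\
2S^{-2}\Psi_v(z)&\text{at the decoding stage of group }j\ge1,
\end{cases}
\]
where $v$ lists the first $j$ active coins. These links are $4$-Lipschitz, take values in $[0,2]$, and satisfy (3).

Only histories $y_{<D}$ whose inactive coins are all $0$ contribute to $\gamma_0$, so consider only these. For the one with active coins $v$, let $f(v)$ be the AND of the two values of $g_D$ that extend it. Then $[2\gamma_D-1]=f(v)$.

We claim that the decoding link at $v\ne\emptyset$ evaluates $\Psi_v$ to $S^{\beta(v)-2}\sigma_v$. This holds when $|v|=B$. Suppose that it holds for $v0$ and $v1$. Averaging over their last coin gives $S^{-2}z_v$, where $z_v=(\sigma_{v0}+S\sigma_{v1})/S^2<1$. The $2s$ doubling stages turn this into $z_v$ without clipping, and $z_v$ is the argument passed to $\Psi_v$. The claim follows for $v$. At the root, the same argument gives $S^{-2}F(\sigma_\emptyset)$ after decoding and $F(\sigma_\emptyset)$ after doubling. Idle stages preserve this value, which proves (1). For (2), let $g_D$ be $f$ applied to the active coins.
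\end{proof}

\section{Proof of Proposition~\ref{prop:decoder}}\label{app:decoder}
\paragraph{The decoder.}
Each node $u$ receives a guess $\hat b_u\in\F$, and each cell $(u,P)$ receives a line $\hat L_{u,P}$ as its guess. Every guess comes with a weight $w\in[0,1]$. The \emph{score} of a candidate label or line is $w$ if it equals the guess, and $-w$ otherwise. We write $\score_u$ and $\score_{u,P}$ for the scores. Ties below are broken by any fixed rule.
\begin{itemize}
\item A leaf $u$ guesses $\ell(u)$ with weight $1$.
\item A block $(u,P)$ guesses a line $\hat L$ that maximizes $M(L)\coloneqq\E_{\xi\in P}\score_{u\xi}(L(\xi))$, with weight $(M(\hat L)-2/m)_+$. The function $M$ is monotone in the set of points $(\xi,\hat b_{u\xi})$ on $L$, so it suffices to try the lines through two of these points.
\item A larger cell looks at the weights $w_0,w_1$ of its halves. If their guesses agree, it takes that guess with weight $(w_0+w_1)/2$. Otherwise it takes the heavier guess with weight $|w_0-w_1|/2$.
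\item An internal node $u$ guesses the slope of $\hat L_u\coloneqq\hat L_{u,\F}$, with the same weight.
\end{itemize}
For a codeword $c$, let $\err(u,P)$ be the fraction of leaves below $(u,P)$ at which $c\ne\ell$.

\begin{lemma}\label{lem:decode}
If $\err(u,P)\le1/4$, then $\hat L_{u,P}$ is the line $L_u^c:\xi\mapsto c(u\xi)$.
\end{lemma}
\begin{proof}
At a block, we claim that every line satisfies $\score_{u,P}(L)\ge M(L)-2/m$. This is immediate if $L=\hat L$. If the weight is $0$, it follows from $M(L)\le M(\hat L)\le2/m$. In the remaining case, $L$ and $\hat L$ agree in at most one point, and at every other point their two scores sum to at most $0$. Thus $M(L)\le2/m-M(\hat L)=\score_{u,P}(L)$.

At a larger cell, the score of any line is at least the average of its scores in the two halves. Indeed, equality holds unless the halves disagree and the line is neither guess. In that case the inequality reads $-|w_0-w_1|/2\ge-(w_0+w_1)/2$. At a node, $\score_u(b)\ge\score_{u,\F}(L)$ for every line $L$ of slope $b$.

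At a leaf, the score of $c(u)$ is $1$ if $c(u)=\ell(u)$ and $-1$ otherwise. Induction up the tree now gives
\[
\score_{u,P}(L_u^c)\ge1-2\err(u,P)-\frac{2(T-|u|)}m\ge1-\frac12-\frac14>0.
\]
Only the guess can have a positive score.
\end{proof}

\paragraph{The estimate.}
Call $\xi$ \emph{linked at $u$} if all the cells $(u,P_i(\xi))$, $0\le i\le k$, guess the same line. Put $p_u=1$ at the leaves and
\begin{equation}\label{eq:p}
p_u\coloneqq\one\big\{\hat b_u\text{ is linked},\ h(u,\hat b_u)=\hat L_u(0)\big\}\cdot
\E_{\xi\sim\nu_{\hat b_u}}\Big[\one\big\{\xi\text{ is linked},\ \hat b_{u\xi}=\hat L_u(\xi)\big\}\,p_{u\xi}\Big].
\end{equation}
Define $\hat e\coloneqq1-p_\emptyset$.

\paragraph{Width.}
Fix $u$, and let $P$ be a cell with prefix length $i$ whose guess $\hat L_{u,P}$ has slope $b$. Call $\xi\in P$ \emph{linked in $P$} if all cells $P'$ with $\xi\in P'\subseteq P$ guess the same line. Besides its guess and weight, the cell stores
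\begin{align*}
t_P&=\E_{\xi\in P}\big[\one\{\xi\text{ is linked in }P,\ \hat b_{u\xi}=\hat L_{u,P}(\xi)\}\,p_{u\xi}\big],\\
o_P&=\one\{b\in P,\ b\text{ is linked in }P,\ h(u,b)=\hat L_{u,P}(0)\},\\
z_P&=o_P\sum_{j=i}^k\lambda_j\,t_{P_j(b)} .
\end{align*}
Every node and cell also stores the record of its leftmost leaf. By \eqref{eq:layout}, a block therefore sees $h(u,x)$ for all $x\in P$, and it computes the three numbers directly.

For a larger cell, call a half \emph{matching} if it guesses the same line as $P$. Then $t_P$ is half the sum of $t_{P'}$ over the matching halves $P'$. Also, $o_P=1$ exactly when a matching half $P'$ has $o_{P'}=1$, and then $z_P=z_{P'}+\lambda_it_P$. Finally $p_u=z_\F$, because when $\hat b_u$ is linked at $u$, being linked in $P_j(\hat b_u)$ is the same as being linked at $u$.

All stored numbers are dyadic rationals in $[0,1]$. Their denominators grow by a factor of at most $q/\lambda=2^{O(T)}$ for each of the $T$ levels. So nodes and cells need $O(T^2)$ bits, and the concatenations inside a block need $O(mT^2)=O(T^3)$ bits. The depth is $Tn+\log_2(4T^2)=O(T^2)$, and every update takes polynomial time.

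\paragraph{The bound $\hat e\ge e^*$.}
Let $\alpha_u(x)$ be the probability of hitting the target from state $x$ at node $u$, when each noise variable is drawn from $\nu$ of the current state. Thus $\alpha_\emptyset(b)=1-e(b)$. We show by induction that $p_u\le\alpha_u(\hat b_u)$.

At a leaf, both sides are $1$. At an internal node with $p_u>0$, the first indicator in \eqref{eq:p} gives $\hat L_u(\xi)=h(u,\hat b_u)+\xi\hat b_u$. By the induction hypothesis, the integrand in \eqref{eq:p} is at most $\alpha_{u\xi}(\hat L_u(\xi))$, whose mean is $\alpha_u(\hat b_u)$. Hence $\hat e\ge e(\hat b_\emptyset)\ge e^*$.

\paragraph{The bound $\hat e\le T^5e^*$.}
Let $b$ minimize $e$, and let $c=c_b$. Call a cell \emph{bad} if its error exceeds $1/4$. Call a root-to-leaf path \emph{good} if $c=\ell$ at its leaf and, at each of its steps $u\to u\xi$, none of the cells
\begin{equation}\label{eq:cells}
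(u,P_i(c(u))),\qquad(u,P_i(\xi)),\qquad 0\le i\le k,
\end{equation}
is bad. By Lemma~\ref{lem:decode}, these cells all guess $L_u^c$. So along a good path $\hat b_u=c(u)$, and every indicator in \eqref{eq:p} equals $1$. Unrolling \eqref{eq:p} gives $p_\emptyset\ge\mu_b(\text{good})$.

Let $e_u$ be the $\mu_b$-probability of ending at a leaf with $c\ne\ell$, given that the path passes through $u$. From $u$, the path uses the component $\Unif(P_j(c(u)))$ with probability at least $\lambda$. It then uses $\Unif(\F)$ at every later step with probability at least $1/2$. Therefore
\[
\err(u,P_j(c(u)))\le2e_u/\lambda\qquad(0\le j\le k).
\]
Now let $\xi$ be uniform in $P_j(c(u))$. If $i\le j$, then $P_i(\xi)=P_i(c(u))$. If $i>j$, the mean of $\err(u,P_i(\xi))$ is $\err(u,P_j(c(u)))$. So, given $u$, each cell in \eqref{eq:cells} has expected error at most $2e_u/\lambda$. By Markov's inequality it is bad with probability at most $8e_u/\lambda=32T^2e_u$.

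At every level the mean of $e_u$ is $e^*$. A path involves at most $2(k+1)T\le4T^2$ cells. A union bound gives
\[
\hat e\le1-\mu_b(\text{good})\le(1+128T^4)\,e^*\le T^5e^*,
\]
since $T\ge256$. \qed

\end{document}
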